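# THE DISTANCE FROM I.I.D. DIFFUSIONS WITH SPACE-TIME DEPENDENT DRIFT TO THE NEAREST GAUSSIAN SHIFT EXPERIMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent diffusion paths with drift $\sum_{j=1}^K\alpha_j(t)g_j(x)$ on a fixed time interval. The functions $g_j$ and the diffusion coefficient are known and smooth, the latter is bounded above and below, and $(\alpha_1,\dots,\alpha_K)$ ranges over an arbitrary uniformly bounded set $\Theta$. Let $\kappa(\Theta)$ be the measure of noncompactness of $\Theta$ in $\mathbb L^2$. Under a condition ensuring that the observed information is random in every direction, we prove that, for every $N$, the experiment is at Le Cam distance at least $c\,\kappa(\Theta)$ from *every* Gaussian shift experiment. We construct Gaussian shifts that attain this order as $N\to\infty$. Hence the model is asymptotically Gaussian if and only if $\Theta$ is relatively compact. On local Sobolev neighbourhoods of any regularity $\beta>0$, the distance to the best linear Gaussian model has exact order $N^{-\beta/(2\beta+1)}$.

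**Keywords and phrases:** Asymptotic equivalence. Inhomogeneous diffusions. Le Cam distance. Lower bounds. Measure of noncompactness.

## 1. Introduction

Let $X_1,\dots,X_N$ be independent copies, observed continuously on $[0,\tau]$, of the solution of
$$dX(t)=a(t)^Tg(X(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad X(0)=\eta. \tag{1}$$
Here $g=(g_1,\dots,g_K)^T$, $\sigma$ and the law of $\eta$ are known, and $\eta$ is independent of the Brownian motion $W$. The unknown is $a=(\alpha_1,\dots,\alpha_K)^T$.

Comte and Genon-Catalot (2023) estimate $a$ by least squares projection and reach the quadratic risk $N^{-2\beta/(2\beta+1)}$ for regularity $\beta$. This is the rate of the Gaussian white noise model. Their analysis has an unusual feature: the empirical and deterministic norms are comparable on the whole of $\mathbb L^2$, with no restriction on dimension. This suggests a much stronger statement, namely that the experiment itself can be replaced by a Gaussian one, for all decision problems at once and perhaps with no condition on $a$ other than boundedness. We determine how far this is true.

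Write $\mathcal E_N(\Theta)$ for the experiment with parameter set $\Theta$ and $\Delta$ for the Le Cam distance. Set
$$D_N(\Theta)=\inf_{\mathcal G}\Delta(\mathcal E_N(\Theta),\mathcal G),\qquad \kappa(\Theta)=\inf_{\dim S<\infty}\ \sup_{a\in\Theta}\ \inf_{h\in S}\|a-h\|. \tag{2}$$
The first infimum runs over all Gaussian shift experiments indexed by $\Theta$. Their signal may be any function of $a$ and $N$, with values in any separable Hilbert space. The number $\kappa(\Theta)$ is the limit of the best uniform bias of projection spaces, and it vanishes exactly when $\Theta$ is relatively compact in $\mathbb L^2$.

Under the smoothness, ellipticity and nondegeneracy assumptions of Section 2, we prove that for every uniformly bounded $\Theta$,
$$c\,\kappa(\Theta)\ \le\ \inf_{N\ge1}D_N(\Theta)\ \le\ \limsup_{N\to\infty}D_N(\Theta)\ \le\ C\,\kappa(\Theta). \tag{3}$$
The obstruction is the fluctuation of the observed information. Although its relative size is only $N^{-1/2}$, a statistician who may decline to answer can exploit it. On local Sobolev neighbourhoods, the same idea gives the exact order of the distance to linear Gaussian models.

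Equivalence with white noise was established by Brown and Low (1996) for regression and by Nussbaum (1996) for densities. It fails at Hölder regularity $1/2$ (Brown and Zhang (1998)), although Poissonization is possible at any positive regularity (Low and Zhou (2007)). Ray and Schmidt-Hieber (2018) found the exact order of the distance between density estimation and its usual Gaussian companion for $1/2<\beta\le1$. These lower bounds concern specified pairs of experiments. General Gaussian approximation is studied by Le Cam (1985). Mammen (1987) showed that, for one-dimensional exponential families, matching the geometry of square root densities is locally optimal. In our model, under the same assumptions, that choice fails on Sobolev balls with $\beta<1/4$, while another Gaussian shift succeeds.

For diffusions, see Genon-Catalot, Larédo and Nussbaum (2002) for small noise, Delattre and Hoffmann (2002) for null recurrence, and Mariucci (2015) for drifts depending on time only. The closest works are those of Dalalyan and Reiß (2006, 2007) on ergodic diffusions. They obtain Gaussian shifts locally. For lack of a variance stabilizing transform, their global approximation is heteroscedastic, and it requires $\beta>1/2$ in dimension one. We know of no earlier result for a diffusion model that treats arbitrary bounded parameter sets or gives a sharp lower bound against all Gaussian shifts.

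Several tools are borrowed. Coupling of likelihood processes and globalization by sample splitting follow Nussbaum (1996) and Dalalyan and Reiß (2006). The decision problem behind (3) is inspired by second order asymptotics in channel coding (Polyanskiy, Poor and Verdú (2010)). Our substitute for a variance stabilizing transform uses the fast spirals of Nash (1954).

Section 2 contains assumptions and preliminary results. The main theorems are in Section 3 and examples in Section 4. Section 5 discusses what remains open. Proofs are gathered in Section 6, and the Appendix recalls two classical results.

## 2. Notation, assumptions and preliminary results

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\Phi$ for the standard normal distribution function. The space $\mathbb L^2=\mathbb L^2([0,\tau];\mathbb R^K)$ has norm $\|\cdot\|$ and scalar product $\langle\cdot,\cdot\rangle$. Fix $R>0$ and put
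$$\mathbb B=\{a\in\mathbb L^2:\ |a(t)|\le R\text{ a.e.}\},\qquad \|h\|_w=\sup_{t\le\tau}\Big|\int_0^th(s)\,ds\Big|.$$
By the Arzelà–Ascoli theorem, $(\mathbb B,\|\cdot\|_w)$ is compact. Throughout, $\Theta$ is a nonempty subset of $\mathbb B$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $R,\tau,g,\sigma$ and the law of $\eta$.

### 2.1. Assumptions

Set $f(t,x)=g(x)/\sigma(t,x)$.

**[H1]** The $g_j$ are $C^2$ with bounded first and second derivatives. The function $\sigma$ is $C^{1,2}$ on $[0,\tau]\times\mathbb R$, with $\inf\sigma>0$, and $\sigma,\partial_t\sigma,\partial_x\sigma,\partial_x^2\sigma$ are bounded. All moments of $\eta$ are finite.

**[H2]** The matrix $\mathbb E[g(\eta)g(\eta)^T]$ is invertible.

**[H3]** For every $t\in[0,\tau]$ and every nonzero symmetric nonnegative matrix $Q$, the function $x\mapsto f(t,x)^TQf(t,x)$ is not constant on the support of $\eta$.

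Assumption [H2] is the identifiability condition of Comte and Genon-Catalot (2023), imposed at time $0$ only. Assumption [H3] is used only for lower bounds. It cannot simply be removed: for $K=1$ and $g=\sigma=1$, the experiment is exactly a Gaussian shift.

### 2.2. Experiments

The distance $\Delta(\mathcal E,\mathcal F)$ is the infimum of those $\varepsilon$ for which there are Markov kernels, one in each direction, that reproduce every law of the other experiment up to $\varepsilon$ in total variation. For any prior and any gain function with values in $[0,1]$, the optimal Bayes gains in $\mathcal E$ and $\mathcal F$ differ by at most $\Delta(\mathcal E,\mathcal F)$; see Le Cam and Yang (2000).

Given a separable real Hilbert space $\mathbb H$ and a map $\Gamma:\Theta\to\mathbb H$, the *Gaussian shift with signal $\Gamma$* is the observation of $(\langle\Gamma(a),h\rangle_{\mathbb H}+\mathsf W(h))_{h\in\mathbb H}$, where $\mathsf W$ is isonormal. Two standard facts will be used.

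- Signals with the same pairwise distances give equivalent experiments.
- The total variation distance between two shifted laws is at most the distance between their signals.

Let $\mathbb P_a$ be the law of the $N$ paths. Let $F(t)$ be the $N\times K$ matrix with rows $N^{-1/2}f(t,X_i(t))^T$, and set
$$J(t)=F(t)^TF(t),\qquad I_a(t)=\mathbb E_aJ(t).$$
For bounded $b$, the process $\xi^b$ with coordinates $\int_0^t\sigma^{-1}(dX_i-b^Tg(X_i)ds)$ is an $N$-dimensional Brownian motion under $\mathbb P_b$. For bounded $a$ and $b$, the laws are equivalent (Liptser and Shiryaev (2001), Chapter 7). With $\delta=a-b$,
$$\log\frac{d\mathbb P_a}{d\mathbb P_b}=\sqrt N\int_0^\tau(F\delta)^Td\xi^b-\frac N2\int_0^\tau\delta^TJ\delta\,dt. \tag{4}$$
The *white noise model at $b$*, denoted by $\mathcal W_N^b$, is the observation of
$$dZ(t)=\sqrt N\,I_b(t)^{1/2}(a(t)-b(t))\,dt+dB(t),$$
where $B$ is a $K$-dimensional Brownian motion.

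### 2.3. Preliminary results

**Proposition 1.** *Assume [H1]–[H2]. There is $\lambda>0$ such that, for all $a,b\in\mathbb B$ and $s,t\in[0,\tau]$,*
$$\lambda\,{\rm Id}\le I_a(t)\le C\,{\rm Id},\qquad \|I_a(t)-I_b(s)\|_{\rm op}\le C(\|a-b\|_w+|t-s|),$$
$$\mathbb E_a\|J(t)-I_a(t)\|_{\rm op}^2\le C/N.$$

**Proposition 2.** *Assume [H1]–[H2] and let $N\ge K$, $b\in\mathbb B$. There are Markov kernels in both directions between $\mathcal E_N(\mathbb B)$ and $\mathcal W_N^b$ whose total variation errors at each $a\in\mathbb B$ are at most*
$$C\|a-b\|\,\big(1+\sqrt N\|a-b\|_w\big).$$

**Lemma 1.** *Assume [H1]–[H2]. For each $n\ge1$ there is an estimator $\hat b$ in $\mathcal E_n(\Theta)$, taking finitely many values in $\Theta$, such that $\sup_{a\in\Theta}\mathbb E_a\|\hat b-a\|_w^2\le C/n$. The same holds in the Gaussian shift with signal $\sqrt{n\lambda/2}\;a$.*

**Lemma 2.** *Assume [H1]–[H3]. For every $a\in\mathbb B$ and every finite measure $Q$ on $[0,\tau]$ with values in the symmetric nonnegative matrices,*
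$${\rm Var}_a\int_{[0,\tau]}f(t,X_1(t))^TQ(dt)f(t,X_1(t))\ \ge\ c\,\big({\rm Tr}\,Q([0,\tau])\big)^2.$$

## 3. Distance to Gaussian experiments

### 3.1. A lower bound against all Gaussian shifts

We call $(b,Q)$ a *limit pair* of $\Theta$ if there are $a_k\in\Theta$ such that $a_k\to b$ weakly in $\mathbb L^2$ and $(a_k-b)(a_k-b)^T\to Q$ weakly-$*$ in $\mathbb L^\infty$. We associate with it the variables
$$\zeta_i=\int_0^\tau f(t,X_i(t))^TQ(t)f(t,X_i(t))\,dt,\qquad V_N=\sum_{i=1}^N\zeta_i.$$

**Theorem 1.** *Assume [H1]–[H2] and let $(b,Q)$ be a limit pair of $\Theta$ with $Q\ne0$. For all $N\ge1$ and $z\in\mathbb R$,*
$$D_N(\Theta)\ge\frac13\inf_{x\in[0,1]}\mathbb E_b\big|\Phi(\sqrt{V_N}-z)-x\big|. \tag{5}$$
*Consequently,*
$$\liminf_{N\to\infty}D_N(\Theta)\ge\frac{\arctan\gamma}{3\pi},\qquad \gamma^2=\frac{{\rm Var}_b\,\zeta_1}{4\,\mathbb E_b\zeta_1}. \tag{6}$$
*If [H3] also holds, then $D_N(\Theta)\ge c\,\kappa(\Theta)$ for every $\Theta\subset\mathbb B$ and every $N\ge1$.*

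### 3.2. A matching Gaussian shift

Fix $\varepsilon>\kappa(\Theta)$. Since $\Theta$ is bounded and $C^1$ functions are dense, there is a finite-dimensional space $S$ of $C^1$ functions within distance $\varepsilon$ of every $a\in\Theta$. Put
$$H_a=I_a-\frac\lambda2{\rm Id},\qquad \langle u,v\rangle_a=\int_0^\tau u^TH_av\,dt.$$
Let $\Pi_a$ be the orthogonal projection on $S$ for $\langle\cdot,\cdot\rangle_a$. Let $\rho_a^2$ be the density on $S$ of the centred Gaussian vector $\omega$ such that $\mathbb E\langle\omega,u\rangle^2=\|u\|_a^2$ for all $u\in S$. For $\nu>0$, define
$$\Gamma(a)=\Big(\sqrt{\lambda/2}\;a,\quad H_a^{1/2}(a-\Pi_aa),\quad \omega\mapsto\nu^{-1}\rho_a(\omega)e^{i\nu\langle\omega,\Pi_aa\rangle}\Big). \tag{7}$$
This is an element of the real Hilbert space $\mathbb L^2\oplus\mathbb L^2\oplus\mathbb L^2(S;\mathbb C)$. The first coordinate permits preliminary estimation, and the second carries the high frequencies. The third winds the low frequencies on a small spiral, so that their metric can vary with $a$ at little cost.

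**Theorem 2.** *Assume [H1]–[H2]. For a suitable $\nu=\nu(S,\varepsilon)$, the Gaussian shift $\mathcal G_N$ with signal $\sqrt N\,\Gamma$ satisfies, for $N\ge2K$,*
$$\Delta(\mathcal E_N(\Theta),\mathcal G_N)\le C\varepsilon+C_{S,\varepsilon}N^{-1/2}.$$
*In particular, $\limsup_ND_N(\Theta)\le C\kappa(\Theta)$.*

Theorems 1 and 2 give (3). The next result identifies $\kappa(\Theta)$ statistically.

**Corollary 1.** *Under [H1]–[H2], the minimax risk $\mathcal R_N=\inf_{\hat a}\sup_{a\in\Theta}\mathbb E_a\|\hat a-a\|^2$ converges to $\kappa(\Theta)^2$. Under [H1]–[H3], the following are equivalent:*

1. *$\mathcal E_N(\Theta)$ is asymptotically equivalent to some sequence of Gaussian shifts;*
2. *$\Theta$ is relatively compact in $\mathbb L^2$;*
3. *$\mathcal R_N\to0$.*

### 3.3. Sobolev classes

Let $\varphi_0=\tau^{-1/2}$ and $\varphi_k(t)=\sqrt{2/\tau}\cos(\pi kt/\tau)$ for $k\ge1$. Fix $\beta,\varrho>0$ and $b$ with $|b(t)|\le R/2$. Put $r_N=N^{-\beta/(2\beta+1)}$ and
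$$\Sigma_\beta=\Big\{a\in\mathbb B:\ \sum_{k\ge0}(1+k)^{2\beta}\Big|\int_0^\tau(a-b)\varphi_k\Big|^2\le\varrho^2\Big\},$$
$$\Theta_N=\{a\in\Sigma_\beta:\ \|a-b\|\le\varrho\,r_N,\ \ \|a-b\|_w\le\varrho N^{-1/2}\}.$$
The two radii are the rates of estimation in the corresponding norms. We call a Gaussian shift *linear* if its signal is $\Gamma_0+T(a-b)$ for some linear map $T$, which may depend on $N$.

**Theorem 3.** *Assume [H1]–[H3]. There are $c',C'>0$, depending also on $\beta$ and $\varrho$, such that for $N$ large enough,*
$$c'r_N\ \le\ \inf_{\mathcal G\ {\rm linear}}\Delta(\mathcal E_N(\Theta_N),\mathcal G)\ \le\ \Delta(\mathcal E_N(\Theta_N),\mathcal W_N^b)\ \le\ C'r_N.$$

Thus the square root of the risk bound of Comte and Genon-Catalot is also the exact order of the error made by replacing the diffusions with white noise. No other choice of noise covariance improves this order.

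By Theorem 2, $\mathcal E_N(\Sigma_\beta)$ is globally asymptotically Gaussian for every $\beta>0$. The customary square root signal cannot replace (7) in this statement.

**Proposition 3.** *Assume [H1]–[H2] and $\beta<1/4$. Let $P_a$ be the law of one path, and let $\mathcal H_N$ be the Gaussian shift with signal $2\sqrt N(dP_a/dP_b)^{1/2}\in\mathbb L^2(P_b)$. Then $\liminf_N\Delta(\mathcal E_N(\Sigma_\beta),\mathcal H_N)\ge1/2$.*

## 4. Examples

**Models.** Suppose that $\eta$ has support $\mathbb R$ and finite moments of all orders. If the $g_j$ are linearly independent and have a common zero, then [H3] holds, because a constant value of $f^TQf$ must be $0$. This covers $g(x)=(x,x/(1+x^2))^T$ with all three diffusion coefficients simulated by Comte and Genon-Catalot (2023).

For their other example, $g(x)=(1,x)^T$, [H3] holds when $\sigma(x)=\frac12(1+(1+x^2)^{-1/2})$, since $\sigma^2$ is bounded and not constant. It fails when $\sigma$ does not depend on $x$.

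**Parameter sets.** Under [H1]–[H2], Theorem 2 gives asymptotic equivalence for any subset of $\mathbb B$ with a common $\mathbb L^2$ modulus of continuity, however weak. Balls of functions of bounded variation are an example. In contrast, $\kappa(\mathbb B)=R\sqrt\tau$.

**An explicit counterexample.** Take $K=1$, $g(x)=x$, $\sigma=1$, $\eta\sim\mathcal N(0,1)$, and for $r>0$,
$$\Theta=\{t\mapsto-\tfrac12+r\sqrt2\cos(\pi kt/\tau):\ k\ge1\}.$$
Then $(b,Q)=(-1/2,r^2)$ is a limit pair. Under $\mathbb P_b$, each path is a centred Gaussian process with covariance $e^{-|t-s|/2}$. Hence $\mathbb E_b\zeta_1=r^2\tau$ and ${\rm Var}_b\zeta_1=4r^4(\tau-1+e^{-\tau})$, and (6) reads
$$\liminf_ND_N(\Theta)\ge\frac1{3\pi}\arctan\Big(r\sqrt{(\tau-1+e^{-\tau})/\tau}\Big)>0.$$
Yet every finite subset of $\Theta$ gives an asymptotically Gaussian experiment.

## 5. Concluding remarks

Under [H1]–[H3], a Gaussian treatment of model (1), valid for all bounded losses at once, is possible exactly when uniformly consistent estimation is possible. There is no regularity threshold at $1/2$.

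Three questions are not settled here. The constants $c$ and $C$ in (3) are not shown to coincide. The lower bound of Theorem 3 concerns linear shifts only, and we do not determine the rate at which $D_N(\Sigma_\beta)$ tends to $0$. Finally, when [H3] fails, (5), (6) and Theorem 2 remain valid, but we do not characterize the asymptotically Gaussian parameter sets.

## 6. Proofs

### 6.1. Proof of Proposition 1

Let $X^a,X^b$ solve (1) with the same $\eta$ and $W$. The variable $\sup_t|X^a(t)|$ has moments of all orders, bounded uniformly in $a\in\mathbb B$. With $A(t)=\int_0^t(a-b)$, integration by parts gives
$$\begin{aligned}X^a(t)-X^b(t)={}&\int_0^ta^T(g(X^a)-g(X^b))ds+\int_0^t(\sigma(s,X^a)-\sigma(s,X^b))dW\\&+A(t)^Tg(X^b(t))-\int_0^tA^Tdg(X^b).\end{aligned}$$
By Itô's formula, $g(X^b)$ is a semimartingale whose coefficients have linear growth in $X^b$. The Burkholder–Davis–Gundy and Gronwall inequalities give, for $p\ge2$,
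$$\mathbb E\sup_t|X^a(t)-X^b(t)|^p\le C_p\|a-b\|_w^p. \tag{8}$$
The function $ff^T$ is $C^{1,2}$, with derivatives of polynomial growth. So (8) gives the Lipschitz bound in $a$, and Itô's formula gives the one in $t$. The upper bound on $I_a$ and the variance bound follow from the moment bounds and independence.

Next, put $\psi(t,x)=\int_0^xdu/\sigma(t,u)$. The process $\psi(t,X^a(t))$ has unit diffusion coefficient and a drift of linear growth. Given $\eta$, its law is therefore equivalent to Wiener measure started at $\psi(0,\eta)$. Hence
$$\text{the law of }X^a\text{ has support }\{x\in C([0,\tau]):x(0)\in{\rm supp}\,\eta\}. \tag{9}$$
By [H2], $I_a(0)$ is invertible and the $g_j$ are linearly independent. By (9), $I_a(t)$ is then invertible for $t>0$ as well. Continuity on the compact set $\mathbb B\times[0,\tau]$ provides $\lambda$. □

### 6.2. Proof of Proposition 2

Choose a measurable polar decomposition $F=UJ^{1/2}$, with $U^TU={\rm Id}_K$. Then $Z=\int U^Td\xi^b$ is a Brownian motion under $\mathbb P_b$. Define
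$$\frac{d\mathbb Q_a}{d\mathbb P_b}=\exp\Big(\sqrt N\int_0^\tau\delta^TI_b^{1/2}dZ-\frac N2\int_0^\tau\delta^TI_b\delta\,dt\Big).$$
Under $\mathbb Q_a$, the law of $Z$ is that of $\mathcal W_N^b$. The density is a function of $Z$, so the conditional law of the paths given $Z$ is the same under all $\mathbb Q_a$. The map $Z$ and this conditional law are therefore exact kernels between $(\mathbb Q_a)$ and $\mathcal W_N^b$.

It remains to compare $\mathbb P_a$ and $\mathbb Q_a$. Under $\mathbb P_a$, the process $Z$ has drift $\sqrt NJ^{1/2}\delta$. Using (4), Lemma 5 and Proposition 1,
$${\rm KL}(\mathbb P_a,\mathbb Q_a)=\frac N2\,\mathbb E_a\int_0^\tau|(J^{1/2}-I_b^{1/2})\delta|^2dt\le C\|\delta\|^2(1+N\|\delta\|_w^2).$$
Pinsker's inequality concludes the proof. □

### 6.3. Proof of Lemma 1

We use an estimator of the type introduced by Aalen (1980). Take $N=n$. Let $G(t)=F(t)J(t)^{-1}$ on the event $\{J(t)\ge\frac\lambda2{\rm Id}\}$, and $G(t)=0$ otherwise. Set $\hat A(t)=n^{-1/2}\int_0^tG^Td\xi^0$. Then
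$$\hat A(t)-\int_0^ta=-\int_0^ta\,\mathbf 1_{\{G=0\}}ds+n^{-1/2}\int_0^tG^Td\xi^a.$$
We have $G^TG\le(2/\lambda){\rm Id}$, and $\mathbb P_a(G(t)=0)\le C/n$ by Proposition 1. Doob's inequality gives
$$\mathbb E_a\sup_t\Big|\hat A(t)-\int_0^ta\Big|^2\le C/n.$$
In the Gaussian model, the integrated observation, suitably rescaled, has the same property. In both cases, let $\hat b$ minimize $\sup_t|\hat A(t)-\int_0^tb|$ over $b$ in a finite $n^{-1/2}$-net of $(\Theta,\|\cdot\|_w)$. □

### 6.4. Proof of Lemma 2

By homogeneity, assume ${\rm Tr}\,Q([0,\tau])=1$. These measures form a weakly compact set. By (8), continuity of paths and the moment bounds, the variance is continuous in $(a,Q)$. It thus suffices to show that it never vanishes.

Write $Q(dt)=q(t)\mu(dt)$ with ${\rm Tr}\,q(t)=1$, and set $u(t,x)=f(t,x)^Tq(t)f(t,x)$. Suppose that the variance is zero. By (9), $\int u(t,x(t))\mu(dt)$ has the same value for all continuous paths starting in ${\rm supp}\,\eta$.

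Let $y,y'\in{\rm supp}\,\eta$ and let $E\subset[0,\tau]$ be an interval. The path equal to $y$ on $E$ and to $y'$ elsewhere is a bounded pointwise limit of such continuous paths. Comparing it with the constant path $y'$, we get
$$\int_E(u(t,y)-u(t,y'))\,\mu(dt)=0.$$
Let $E$ vary, and let $y,y'$ range over a countable dense subset of the support. Then $u(t,\cdot)$ is constant on ${\rm supp}\,\eta$ for $\mu$-almost every $t$. This contradicts [H3]. □

### 6.5. Proof of Theorem 1

Both this proof and that of Theorem 3 use the following observation. Let $\Lambda$ be an integrable random variable and $x$ a constant. Since $|u|=2u_+-u$,
$$|\mathbb E\Lambda-x|\le\epsilon\quad\text{and}\quad\mathbb E\max(\Lambda,x)\le x+\epsilon\qquad\Longrightarrow\qquad\mathbb E|\Lambda-x|\le3\epsilon. \tag{10}$$

#### 6.5.1. List decoding with abstention

Let $(P_k)_{k\ge1}$ be probability measures. Fix $z\in\mathbb R$ and $x\in[0,1]$, and put $p=\Phi(-z)$. An index $k$ is drawn uniformly from $\{1,\dots,M\}$, and the observation has law $P_k$. The statistician has two options:

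- abstain, and gain $x$;
- announce weights $(t_1,\dots,t_M)\in[0,1]^M$ with $\sum_jt_j\le pM$, and gain $t_k$.

Let $\mathfrak g_M(x)$ be the optimal Bayes gain.

**Lemma 3.** *Suppose that $P_k$ has density $L_k$ with respect to a probability $P_0$. Suppose that there is a finite random variable $s\ge0$ such that, for all bounded random variables $Y$ and all bounded continuous $\phi$,*
$$E_0[Y\phi(L_k)]\to E_0\Big[Y\int\phi(e^{sy-s^2/2})\Phi(dy)\Big]. \tag{11}$$
*Then there is a subsequence such that, along it and along each of its subsequences,*
$$\lim_{M\to\infty}\mathfrak g_M(x)=E_0\max(x,\Phi(s-z))\qquad\text{for all }x\in[0,1].$$

**Proof of Lemma 3.** Put $h(u)=\int(e^{sy-s^2/2}\wedge u)\Phi(dy)$ and $e_k(u)=L_k\wedge u-h(u)$. By (11), $e_k(u)$ tends weakly to $0$ in $\mathbb L^2(P_0)$, and it is bounded by $u$. Enumerate the positive rationals as $u_1,u_2,\dots$. Extract and relabel so that
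$$|E_0[e_j(u_i)e_k(u_i)]|\le2^{-k}\qquad\text{for all }i,j<k.$$
This property passes to subsequences. Expanding the square shows that, for rational $u$,
$$h_M(u):=\frac1M\sum_{k\le M}L_k\wedge u\ \longrightarrow\ h(u)\quad\text{in }\mathbb L^2(P_0).$$
Let $\bar L_M=M^{-1}\sum_{k\le M}L_k$. Since $\bar L_M\ge h_M(u)$, $E_0\bar L_M=1$ and $h(u)\le1$, we have
$$\limsup_ME_0|\bar L_M-1|\le2E_0(1-h(u)).$$
Letting $u\to\infty$ gives $\bar L_M\to1$ in $\mathbb L^1(P_0)$.

Now $\mathfrak g_M(x)=E_0\max(x\bar L_M,\Lambda_M)$, where, by linear programming duality,
$$\Lambda_M=\max_{(t_k)}\frac1M\sum_{k\le M}t_kL_k=\min_{u\ge0}\{pu+\bar L_M-h_M(u)\}.$$
The function in braces is $1$-Lipschitz, and its minimum is attained in $[0,\bar L_M/p]$. Hence, in probability,
$$\Lambda_M\to\min_{u\ge0}\{pu+1-h(u)\}=\Phi(s-z).$$
The last equality is the Neyman–Pearson lemma: the minimum is the best power at level $p$ for testing $\mathcal N(0,1)$ against $\mathcal N(s,1)$. As $0\le\Lambda_M\le\bar L_M$, the convergence also holds in $\mathbb L^1$. □

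#### 6.5.2. Proof of (5)

Fix $N$, $z$ and a Gaussian shift $\mathcal G$ with signal $\Gamma$. Let $(a_k)$ define the limit pair, and put $\delta_k=a_k-b$.

*The diffusion experiment.* Take $P_0=\mathbb P_b$; it does not matter whether $b\in\Theta$. Consider the martingales $M_k=\sqrt N\int(F\delta_k)^Td\xi^b$. Each path of $F$ is bounded, so the weak convergences give, almost surely and for every $t$,
$$\langle M_k,\xi^b\rangle_t=\sqrt N\int_0^tF\delta_k\,ds\to0,\qquad\langle M_k\rangle_t\to N\int_0^t{\rm Tr}(QJ)\,ds.$$
At $t=\tau$, the last limit is $V_N$. By Lemma 4 and (4), condition (11) holds with $s=\sqrt{V_N}$. Along the subsequence of Lemma 3,
$$\mathfrak g_M(x)\to\mathbb E_b\max(x,\Lambda),\qquad\Lambda=\Phi(\sqrt{V_N}-z).$$

*The Gaussian experiment.* We claim that, along a further subsequence, the Bayes gains converge to $\max(x,x^*)$ for a constant $x^*\in[0,1]$.

Suppose first that $(\Gamma(a_k))$ is bounded. Extract so that it converges weakly to some $\Gamma_\infty$, and so that $v_k=\Gamma(a_k)-\Gamma_\infty$ satisfies $\|v_k\|_{\mathbb H}\to s^*$. Let $P_0$ be the law with signal $\Gamma_\infty$. Under $P_0$ we have $\log L_k=\mathsf W(v_k)-\|v_k\|_{\mathbb H}^2/2$. The covariance of $\mathsf W(v_k)$ with each fixed $\mathsf W(h)$ tends to zero, so $\mathsf W(v_k)$ is asymptotically independent of every finite family of such variables. Thus (11) holds with the constant $s^*$, and Lemma 3 proves the claim with $x^*=\Phi(s^*-z)$.

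If $(\Gamma(a_k))$ is unbounded, extract so that $\|\Gamma(a_k)-\Gamma(a_j)\|_{\mathbb H}\ge k$ for $j<k$. Under the $k$-th law, maximum likelihood among the first $M$ hypotheses errs with probability at most $\sum_{j\ne k}\Phi(-\max(j,k)/2)$. This tends to $0$ as $k\to\infty$. A list with one element is allowed once $pM\ge1$, so the claim holds with $x^*=1$.

*Comparison.* For each $M$, the Bayes gains of the two experiments differ by at most $\epsilon=\Delta(\mathcal E_N(\Theta),\mathcal G)$. Take $x=0$, then $x=x^*$, and let $M\to\infty$. We obtain the two hypotheses of (10). Hence $\mathbb E_b|\Lambda-x^*|\le3\epsilon$, which proves (5).

#### 6.5.3. Proof of the two consequences

Put $q=\int_0^\tau{\rm Tr}\,Q=\lim\|\delta_k\|^2$ and choose $z=(\mathbb E_bV_N)^{1/2}$. By Proposition 1, $\lambda Nq\le z^2\le CNq$.

By the central limit theorem, $\sqrt{V_N}-z$ converges in law to $\gamma G$, with $G$ standard normal. The infimum in (5) therefore converges to $\inf_x\mathbb E|\Phi(\gamma G)-x|$, which is attained at the median $x=1/2$. With $G'$ an independent copy of $G$, its value is
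$$\mathbb P(0<G'<\gamma|G|)=\frac{\arctan\gamma}\pi.$$
This proves (6).

Now suppose that $\kappa=\kappa(\Theta)>0$. Let $S_k$ be spanned by the first $k$ vectors of an orthonormal basis of $\mathbb L^2$. Choose $a_k\in\Theta$ at distance at least $\kappa-1/k$ from $S_k$. A subsequence defines a limit pair $(b,Q)$ with $b\in\mathbb B$. The distance from $b$ to $S_k$ tends to zero, so
$$\kappa^2\le q\le4R^2\tau. \tag{12}$$

Let $Y=(V_N-z^2)/(q\sqrt N)$. Under [H3], Lemma 2 gives $\mathbb E_bY^2\ge c$. Also $\mathbb E_bY^4\le C$, since $0\le\zeta_1\le q\sup_t|f(t,X_1(t))|^2$.

Let $(Y',V_N',\Lambda')$ be an independent copy of $(Y,V_N,\Lambda)$. By the Paley–Zygmund and Markov inequalities, the event
$$\{|Y-Y'|\ge c,\quad|Y|\le C,\quad|Y'|\le C\}$$
has probability at least $c$, for suitable constants. On this event $V_N$ and $V_N'$ are at most $CNq$. Therefore
$$\big|\sqrt{V_N}-\sqrt{V_N'}\big|\ge c\sqrt q,\qquad\big|\sqrt{V_N}-z\big|+\big|\sqrt{V_N'}-z\big|\le C\sqrt q\le C.$$
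As $\Phi'$ is bounded below on compact sets, for every $x$,
$$2\,\mathbb E_b|\Lambda-x|\ge\mathbb E|\Lambda-\Lambda'|\ge c\sqrt q\ge c\kappa.$$
Inequality (5) completes the proof. □

### 6.6. Proof of Theorem 2

Let $a,b\in\Theta$, $\delta=a-b$ and $w=\|\delta\|_w$. The norms $\|\cdot\|_a$ are uniformly equivalent to $\|\cdot\|$, so $\|a-\Pi_aa\|\le C\varepsilon$. Let $\Pi$ be the ordinary orthogonal projection on $S$.

For $u\in S$, both $u$ and $H_bu$ have supremum and Lipschitz constant at most $C_S\|u\|$, by Proposition 1. Integration by parts gives $|\langle\delta,u\rangle|+|\langle\delta,u\rangle_b|\le C_Sw\|u\|$. It follows that
$$\|\Pi\delta\|+\|\Pi_b\delta\|\le C_Sw,\qquad\|\delta\|\le2\varepsilon+C_Sw. \tag{13}$$

#### 6.6.1. Linearization of the signal

Define the linear map
$$T_bh=\Big(\sqrt{\lambda/2}\;h,\quad H_b^{1/2}(h-\Pi_bh),\quad\omega\mapsto i\rho_b(\omega)e^{i\nu\langle\omega,\Pi_bb\rangle}\langle\omega,\Pi_bh\rangle\Big).$$
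It satisfies
$$\|T_bh\|^2=\tfrac\lambda2\|h\|^2+\|h-\Pi_bh\|_b^2+\|\Pi_bh\|_b^2=\int_0^\tau h^TI_bh\,dt. \tag{14}$$
We show that, for $\nu$ large enough,
$$\|\Gamma(a)-\Gamma(b)-T_b\delta\|\le C\varepsilon w+C_{S,\varepsilon}w^2. \tag{15}$$

Let $y=(\Pi_a-\Pi_b)a\in S$. The two orthogonality relations give
$$\|y\|_b^2=\langle\Pi_aa-a,y\rangle_b=\int_0^\tau(\Pi_aa-a)^T(H_b-H_a)y\,dt.$$
By Proposition 1, $\|y\|\le C\varepsilon w$. We now bound the three coordinates in (15).

The first coordinate vanishes. The second equals
$$(H_a^{1/2}-H_b^{1/2})(a-\Pi_aa)-H_b^{1/2}y,$$
whose norm is at most $C\varepsilon w$ by Lemma 5.

For the third, the covariance matrices of the densities $\rho_a^2$ lie in a compact convex set of positive definite matrices, and they are Lipschitz in $a$ for $\|\cdot\|_w$. On such a set the square root of the Gaussian density is Lipschitz in $\mathbb L^2(S)$. Hence $\|\rho_a-\rho_b\|\le C_Sw$. Use the identity $\Pi_aa=\Pi_bb+\Pi_b\delta+y$ and the inequality
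$$|e^{i(u+v)}-1-iu|\le|v|+u^2/2.$$
The third coordinate then has norm at most
$$\nu^{-1}\|\rho_a-\rho_b\|+\|y\|_b+\frac{\sqrt3}2\,\nu\,\|\Pi_b\delta\|_b^2\ \le\ \Big(\frac{C_S}\nu+C\varepsilon\Big)w+C_S\,\nu w^2.$$
Taking $\nu=C_S/\varepsilon$ proves (15).

#### 6.6.2. Globalization

By (14), the shift with signal $\sqrt n(\Gamma(b)+T_b(a-b))$ is equivalent to $\mathcal W_n^b$. Combine this with Proposition 2, (13) and (15). For each $b\in\Theta$ and $n\ge K$, we obtain kernels in both directions between $\mathcal E_n$ and $\mathcal G_n$, with error at $a$ at most
$$C\varepsilon(1+\sqrt n\,w)+C_{S,\varepsilon}(w+\sqrt n\,w^2). \tag{16}$$

Write $N=n+n'$ with $|n-n'|\le1$. Let $\mathcal P$ be either $\mathcal E_{n'}$ or $\mathcal G_{n'}$. Lemma 1 provides an estimator $\hat b$ in $\mathcal P$; in the Gaussian case it uses the first coordinate of (7).

In a product experiment, keep the observation from $\mathcal P$ and apply to the other factor the kernel indexed by $\hat b$. The factors are independent and $\mathbb E_a\|\hat b-a\|_w^2\le C/N$. Averaging (16) over $\hat b$ gives
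$$\Delta(\mathcal P\otimes\mathcal E_n,\ \mathcal P\otimes\mathcal G_n)\le C\varepsilon+C_{S,\varepsilon}N^{-1/2}.$$
The same bound holds with $n$ and $n'$ exchanged. We can thus pass from $\mathcal E_N=\mathcal E_{n'}\otimes\mathcal E_n$ to $\mathcal E_{n'}\otimes\mathcal G_n$, and then to $\mathcal G_{n'}\otimes\mathcal G_n$. The last experiment is equivalent to $\mathcal G_N$. □

### 6.7. Proof of Corollary 1

With $\hat b$ from Lemma 1, (13) gives $\mathbb E_a\|\Pi\hat b-a\|^2\le\varepsilon^2+C_S/N$. Hence $\limsup\mathcal R_N\le\kappa(\Theta)^2$.

Conversely, suppose $\kappa=\kappa(\Theta)>0$. Fix $N$, an $\mathbb L^2$-valued estimator $\hat a$, and the sequence leading to (12). By weak convergence, $\mathbb P_b$-almost surely,
$$\|\hat a-a_k\|^2\to\|\hat a-b\|^2+q\ge\kappa^2.$$
By (4), the divergences ${\rm KL}(\mathbb P_{a_k},\mathbb P_b)$ are bounded, so the densities are uniformly integrable. Therefore $\mathbb P_{a_k}(\|\hat a-a_k\|\le\kappa')\to0$ for each $\kappa'<\kappa$. This gives $\mathcal R_N\ge\kappa^2$. The equivalences now follow from (3). □

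### 6.8. Proof of Theorem 3

The upper bound is Proposition 2. We prove the lower bound. In this subsection and the next, constants may also depend on $\beta$ and $\varrho$.

#### 6.8.1. A Gaussian prior

For $0<s\le1$ and an integer $m$, let $\theta\sim\mathcal N(0,{\rm Id}_m)$ and
$$a_\theta=b+\frac s{\sqrt N}\,\big(\theta^T\phi(t)\big)\,e_1,\qquad\phi=(\varphi_{m+1},\dots,\varphi_{2m})^T,\qquad r=s\sqrt{m/N},$$
where $e_1$ is the first coordinate vector. On the event $\{m/2\le|\theta|^2\le2m\}$,
$$r/\sqrt2\le\|a_\theta-b\|\le\sqrt2\,r,\qquad\|a_\theta-b\|_w\le CsN^{-1/2}, \tag{17}$$
and the sum defining $\Sigma_\beta$ is at most $2(3m)^{2\beta}r^2$.

On the same event, the derivative of $a_\theta-b$ is bounded by $Cm^2N^{-1/2}$. At each fixed time, $a_\theta-b$ is Gaussian with variance at most $2r^2/\tau$. A union bound on a grid of mesh $\tau/m^2$ shows that, for large $N$, all these properties and $a_\theta\in\mathbb B$ hold outside an event of probability at most
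$$\pi_N=2e^{-cm}+Cm^2e^{-c/r^2}. \tag{18}$$
We also define
$$\hat\Psi=\int_0^\tau\phi\phi^TJ_{11}\,dt,\qquad\Psi=\int_0^\tau\phi\phi^T(I_b)_{11}\,dt.$$

#### 6.8.2. Confidence ellipsoids with abstention

Take $m=\lceil N^{1/(2\beta+1)}\rceil$, and let $s$ be a small constant. Then $a_\theta\in\Theta_N$ with probability at least $1-\pi_N$, and $\pi_N=o(r_N)$.

The statistician may abstain and gain $x$, or announce an ellipsoid of $\mathbb R^m$ and gain $1$ if it contains $\theta$. The ellipsoid must have the same volume as $\{u:u^T({\rm Id}+s^2\Psi)u\le m\}$.

By (4), the posterior in the diffusion experiment is Gaussian with precision ${\rm Id}+s^2\hat\Psi$. The best ellipsoid is a level set of the posterior density. Its posterior probability is
$$\Lambda=\chi_m(me^\ell),\qquad\ell=\frac1m\log\frac{\det({\rm Id}+s^2\hat\Psi)}{\det({\rm Id}+s^2\Psi)},$$
where $\chi_m$ is the chi-square distribution function with $m$ degrees of freedom.

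In a linear Gaussian shift $\mathcal G$, the posterior precision is deterministic. The best posterior probability is therefore a constant $x^*$. Bayes gains in the two experiments differ by at most $\Delta(\mathcal E_N(\Theta_N),\mathcal G)+\pi_N$. Applying (10), with expectation over both $\theta$ and the data,
$$\mathbb E|\Lambda-x^*|\le3\Delta(\mathcal E_N(\Theta_N),\mathcal G)+3\pi_N. \tag{19}$$

#### 6.8.3. Fluctuations of the determinant

Fix $a\in\Theta_N$, and put $d(t)=J_{11}(t)-(I_b)_{11}(t)$. Proposition 1 gives $\mathbb E_ad(t)^2\le C/N$. Differentiating the log-determinant along $\Psi_u=(1-u)\Psi+u\hat\Psi$, we get
$$\frac\ell{s^2}=\frac1m\int_0^\tau\phi^TA\phi\;d(t)\,dt,\qquad A=\int_0^1({\rm Id}+s^2\Psi_u)^{-1}du.$$
We have $\|A-{\rm Id}\|_{\rm op}\le s^2(C+\sup_tJ_{11}(t))$ and $|\phi|^2\le2m/\tau$. The Cauchy–Schwarz inequality yields
$$\frac\ell{s^2}=Y+Y_1,\qquad Y=\int_0^\tau\frac{|\phi|^2}m\,d(t)\,dt,\qquad\mathbb E_a|Y_1|\le\frac{Cs^2}{\sqrt N},\qquad\mathbb E_aY^2\le\frac CN,$$
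with $C$ independent of $s$.

Up to an additive constant, $Y$ is the mean of $N$ i.i.d. variables with bounded third moments. Lemma 2, applied to $Q(dt)=m^{-1}|\phi|^2e_1e_1^Tdt$, shows that its variance $v^2$ is at least $c/N$. By the Berry–Esseen theorem, for large $N$ and uniformly in $a$, each of the events $\{\pm(Y-\mathbb E_aY)\ge v/2\}$ has probability at least $0.3$.

Fix $s$ so small that $\mathbb P_a(|Y_1|>v/4)\le0.05$. Fix $C_1$ so large that $\mathbb P_a(|Y|>C_1N^{-1/2})\le0.05$. We obtain two events, each of probability at least $0.2$, on which respectively
$$\ell\ge s^2(\mathbb E_aY+v/4)\qquad\text{and}\qquad\ell\le s^2(\mathbb E_aY-v/4).$$
On both events, $|\ell|\le CN^{-1/2}\le Cm^{-1/2}$.

By Stirling's formula, the derivative of $u\mapsto\chi_m(me^u)$ is at least $c\sqrt m\exp(-\frac m2(e^u-1-u))$. This is at least $c\sqrt m$ for $|u|\le Cm^{-1/2}$. The values of $\Lambda$ on the two events are thus separated by $cs^2\sqrt{m/N}$. Consequently $\mathbb E_a|\Lambda-x^*|\ge cs^2r_N$, whatever $x^*$ may be. Integrating over the prior and using (19) completes the proof. □

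### 6.9. Proof of Proposition 3

We use the prior of Section 6.8.1, calibrated as in minimax signal detection (Ingster and Suslina (2003)):
$$m=\lceil N^{2/(4\beta+1)}\rceil,\qquad s=(m\log N)^{-1/4}.$$
Then $m^\beta r\to0$, $r$ decays polynomially, and $\pi_N\to0$. Since $\beta<1/4$, we also have $\sqrt Nr^2\to\infty$. Condition the prior on the event described before (18), so that it is supported in $\Sigma_\beta$ for large $N$. Consider testing $a=b$ against this prior, each hypothesis having probability $1/2$.

In $\mathcal W_N^b$, before conditioning, a sufficient statistic has law $\mathcal N(0,{\rm Id})$ under the null and $\mathcal N(0,{\rm Id}+s^2\Psi)$ under the alternative. Their Kullback–Leibler divergence is at most $Cs^4m\to0$. By Proposition 2 and (17), the optimal probability of success in $\mathcal E_N$ tends to $1/2$.

In $\mathcal H_N$, the observation evaluated at the constant function $1$ has law $\mathcal N(2\sqrt N(1-h_a^2),1)$, where $h_a^2=1-\int\sqrt{dP_adP_b}$. Put $M=\int_0^\tau\delta^Tf(t,X_1)\,d\xi_1^b$. Then
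$$\mathbb E_bM=0,\qquad\mathbb E_aM\ge\lambda\|\delta\|^2,\qquad\mathbb E_aM^2+\mathbb E_bM^2\le C\|\delta\|^2.$$
The Cauchy–Schwarz inequality gives
$$(\mathbb E_aM-\mathbb E_bM)^2\le4h_a^2(\mathbb E_aM^2+\mathbb E_bM^2).$$
Hence $h_a^2\ge c\|\delta\|^2\ge cr^2$ on the support of the prior. As $\sqrt Nr^2\to\infty$, the optimal probability of success in $\mathcal H_N$ tends to $1$. □

## 7. Appendix

### 7.1. Stable convergence of stochastic integrals

The following is a special case of Theorem IX.7.3 in Jacod and Shiryaev (2003).

**Lemma 4.** *Let $\xi$ be a finite-dimensional Brownian motion, and let $M_k=\int u_k^Td\xi$ be square integrable martingales on $[0,\tau]$. Suppose that, for every $t$, in probability,*
$$\int_0^tu_k\,ds\to0,\qquad\int_0^t|u_k|^2ds\to\int_0^tv\,ds,$$
*where $v$ is nonnegative, progressively measurable and almost surely integrable. Then $M_k(\tau)$ converges stably in law to $(\int_0^\tau v)^{1/2}G$, where $G$ is standard normal and independent of the original probability space.*

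### 7.2. Square roots of matrices

**Lemma 5.** *If $A,A'$ are symmetric matrices with $A\ge0$ and $A'\ge\lambda\,{\rm Id}$, $\lambda>0$, then*
$$\|A^{1/2}-A'^{1/2}\|_{\rm op}\le\lambda^{-1/2}\|A-A'\|_{\rm op}.$$

**Proof of Lemma 5.** Put $D=A^{1/2}-A'^{1/2}$, so that $A'^{1/2}D+DA^{1/2}=A-A'$. If $u$ is a unit eigenvector of $D$ with eigenvalue $d$, then
$$d\;u^T(A^{1/2}+A'^{1/2})u=u^T(A-A')u.$$
The factor multiplying $d$ is at least $\lambda^{1/2}$. □
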